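# Testing for LLM response differences with reusable seeds: the costs of coverage and precision add

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharyya, Priebe and Helm test whether a query has the same response distribution as some rewording of a base query. They draw $m$ rewordings and $r$ independent responses to each, so their budget is a product. We ask what the test costs when the sampler's random seed can be reused across queries. Suppose that a fraction $\eta$ of the rewordings match the test query under the null, and that all are at total variation distance at least $\delta$ under the alternative. For one-token responses with a fixed number of possible answers, the optimal budget has order $1/\eta+1/\delta$, whereas independent responses require order $1/(\eta\delta^2)$. For free text under Gumbel-max decoding, with null distributions spanning a space of dimension $d$, the optimal budget is $\min\{1/(\eta\delta),\,d(1/\eta+1/\delta)\}$ up to logarithmic factors, whatever the vocabulary and the response length. The main tool is a bound on how many queries can each disagree with the test query on seeds of their own.

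## 1 Introduction

Ask a language model a yes-or-no question about Ronald Fisher, and then change only the punctuation of his initials. Acharyya, Priebe and Helm (2025), hereafter APH, observe that the probability of "yes" moves enough for a classical test to reject. They therefore compare the probability $p'$ of a test query $q'$ with the whole interval $[a,b]$ of probabilities produced by harmless rewordings.

Their test pays for $m$ rewordings to cover this unknown interval, and for $r$ responses to locate each one. For a fixed interval, their guarantees require a budget $mr$ of order at least $\delta^{-3}$ to detect a query at distance $\delta$.

The randomness in a response, however, comes from a seed, which the user can often set. Suppose that some seed makes $q'$ and one rewording answer differently. Such a seed is expensive to find but cheap to try on the other rewordings. Does it separate $q'$ from many of them too, and what then becomes of the product $mr$?

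We show that the product becomes a sum. With $\eta$ and $\delta$ as in the abstract, the budgets for binary responses are as follows.

| Access to the model | Budget |
|---|---|
| Independent responses, adaptive calls | $\Omega(1/(\eta\delta^2))$ |
| Reusable seeds, calls fixed in advance | $\Omega(1/(\eta\delta))$ |
| Reusable seeds, adaptive calls | $\Theta(1/\eta+1/\delta)$ |

In the interval model of APH, order $1/\delta$ calls suffice, and this is optimal even among tests that see the Bernoulli parameters exactly. That case is elementary because the parameters are ordered. Our main result concerns general responses, where no ordering is available.

### 1.1 Problem Statement

A response is a string of at most $\ell$ tokens from a finite vocabulary, and no response is a proper prefix of another. A query $q$ has response distribution $F_q$. We write $F_q(v)$ for the probability that its response begins with $v$, and $F'$ for $F_{q'}$.

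Rewordings are drawn independently from a set $\mathcal Q_0$. Their distributions have an unknown law $\mu$ with support $\mathcal F_0$. The distribution $F'$ is also unknown. As in APH, the text of a sampled rewording is used only to call the model. We test

$$H_0(\eta,\epsilon):\ \mu\{F:\mathrm{TV}(F,F')\le\epsilon\}\ge\eta
\qquad\text{vs.}\qquad
H_A(\delta):\ \mathrm{TV}(F,F')\ge\delta\ \text{ for all }F\in\mathcal F_0 .$$

If $\mathcal Q_0$ is finite and sampled uniformly, the null $F'\in\mathcal F_0$ of APH is exactly $H_0(1/|\mathcal Q_0|,0)$.

**Assumption 1 (Gumbel-max decoding).** A seed $\omega$ is an array $(E_{t,i})$ of independent standard exponential variables, and distinct seeds are independent. After a prefix $v$ of length $t-1$, the model emits the token $i$ minimizing $E_{t,i}/p_i$, where $p_i=F_q(vi)/F_q(v)$.

The resulting response $f(q,\omega)$ has law $F_q$. The tester may create and reuse seeds, but sees neither the arrays nor any probabilities. A *call* reveals one response $f(q,\omega)$. The *budget* $\nu$ is the maximum number of calls.

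**Notation.** Let $K\ge2$ be the number of responses possible under $F'$ or some member of $\mathcal F_0$. Let $d\le K$ be the dimension of the linear span of $\mathcal F_0$. For example, if rewording only changes the weights in a mixture of five fixed response distributions, then $d\le5$, however large $K$ is. A *witness* for $q$ is a seed with $f(q,\omega)\ne f(q',\omega)$. The letters $c,C$ denote positive absolute constants, and $[n]=\{1,\dots,n\}$.

## 2 Preliminaries

### 2.1 The testing framework

The size of a test is its largest rejection probability under the null. Its power is its smallest rejection probability under the alternative. We call a test *reliable* if its size is at most $0.1$, the level used by APH, and its power is at least $0.9$. All our guarantees hold at finite budgets.

### 2.2 Statistical methods for seeded generative models

Reusing seeds is the classical method of common random numbers (Glasserman and Yao, 1992). Corvelo Benz et al. (2025) use it to reduce the variance of comparisons between language models. Khanbayov and Kurban (2026) and Luo and Cheng (2026) express such savings through the probability that two coupled outputs differ. Daliri, Musco and Suresh (2024) bound that probability for one Gumbel-max draw. Karvonen et al. (2025) use shared seeds to check a provider against a trusted reference, and note that vLLM uses this sampler and exposes its seed.

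These guarantees concern pairs of distributions. Applying the pairwise argument to each rewording gives a budget of order $1/(\eta\delta)$. To go below it we need the joint behaviour of many disagreement events. To our knowledge, neither that bound nor the resulting optimal budget was known.

### 2.3 Testing against a sampled null

Helm and Priebe (2026) continue the study of prompt perturbations for A/B tests. With independent responses, our problem is close to finding a rare biased coin, where the cost $1/(\eta\delta^2)$ is known (Malloy, Tang and Nowak, 2012; Jamieson, Haas and Recht, 2016). For general responses, comparing even two unknown distributions at constant distance takes order $K^{2/3}$ independent samples (Chan et al., 2014).

Algorithm 1 below is a form of the classical saddleback search. Algorithm 2 resembles learning from random counterexamples (Angluin and Dohrn, 2017), except that their learner knows the candidates and ours chooses among them blindly. Theorem 3 is in the spirit of bounds on total sensitivity by dimension (Langberg and Schulman, 2010).

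## 3 Methodology

Both tests reject only after finding a witness for every sampled rewording. The first is designed for binary responses and an interval null.

**Algorithm 1: StaircaseTest$(m,r)$.**

1. Draw rewordings $q_1,\dots,q_m$ and seeds $\omega_1,\dots,\omega_r$. Set $j=t=1$.
2. While $j\le m$ and $t\le r$: if $\omega_t$ is a witness for $q_j$, increase $j$ by one. Otherwise increase $t$ by one.
3. Reject if $j>m$.

Since $q'$ is called at most once per seed, the budget is at most $m+2r$.

### 3.1 Proposed test for general responses

**Algorithm 2: ReplayTest$(m,r,s)$.**

1. Draw rewordings $q_1,\dots,q_m$ and set $A=[m]$.
2. While $A$ is not empty, perform the following round.
   - **Search.** Choose a pivot $x$ uniformly from $A$. Call $q_x$ and $q'$ on fresh seeds until a witness $\omega$ appears. Remove $x$ from $A$.
   - **Replay.** Call $q_y$ on $\omega$ for every $y\in A$. Remove each $y$ for which $\omega$ is a witness.
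3. Reject when $A$ is empty. Stop without rejecting if more than $r$ seeds or more than $s$ replay calls would be needed.

The budget is at most $2r+s$. The *search-only* variant omits the replay step.

## 4 Theoretical Results

All proofs are in the Appendix.

### 4.1 Matching the ideal test

We begin with the model of APH. Responses are single binary tokens, the parameters $p_j$ of the rewordings are uniform on an unknown interval $[a,b]$, and the null is $p'\in[a,b]$.

**Theorem 1.** *In this model, Algorithm 1 has size at most $r(b-a)/(m+1)$. If $p'$ is at distance $\delta$ from $[a,b]$, it rejects with probability at least $1-(1-\delta)^r$. It is therefore reliable with $O(1/\delta)$ calls.*

*Conversely, for $\delta<1/4$, a test that observes $p',p_1,\dots,p_m$ exactly needs $m\ge0.4/\delta$ to be reliable for all intervals.*

### 4.2 Control over size

We first examine one decoding step.

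**Lemma 1.** *Let $p',p$ be next-token laws at total variation distance $\tau$, and let $I',I$ be the tokens they emit on a common seed. Put $c(i,j)=p'_ip_j-p'_jp_i$. Then:*

*(a) $\tau\le\mathbb P[I\ne I']\le2\tau$.*

*(b) $\mathbb P[I'=i,\ I=j]\le4\max\{c(i,j),0\}$ for $i\ne j$.*

*(c) $|c(i,j)|\le(p'_i+p'_j)\tau$ and $\sum_{i,j}|c(i,j)|\le4\tau$.*

Now consider a query with distribution $F_x$. Let $D_x$ be its set of witnesses, $w_x=\mathbb P[D_x]$, and $\Delta_x=\mathrm{TV}(F_x,F')$. Let $g_x(v)$ be the probability that, on a common seed, its response and that of $q'$ both begin with $v$. Let $\tau_x(v)$ be the total variation distance between their next-token laws at $v$. Writing $u\preceq v$ when $u$ is a prefix of $v$, possibly empty or equal to $v$, set

$$\rho_x(v)=F_x(v)/F'(v),\qquad \rho_x^*(v)=\max_{u\preceq v}\rho_x(u).$$

In the next lemma, sums run over unfinished prefixes $v$ with $g_x(v)>0$.

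**Lemma 2.**

*(a) $\Delta_x\le w_x\le4\ell\Delta_x$.*

*(b) $\sum_v g_x(v)\tau_x(v)\le w_x$.*

*(c) For every integer $J\ge1$,*
$$\sum_{v:\ \rho_x^*(v)<2^J}g_x(v)\rho_x(v)\tau_x(v)\le4\min\{\ell,J\}\,w_x .$$

Part (a) gives validity with no assumption on $d$ or $K$.

**Theorem 2.** *Under $H_0(\eta,\epsilon)$, either variant of Algorithm 2 rejects with probability at most $(1-\eta)^m+4\ell\epsilon r$.*

### 4.3 Control over power

Replay is useless if each rewording has its own witnesses. The next theorem limits how often this can happen. For a list $F_1,\dots,F_n$, with repetitions allowed, define the set of *private witnesses* of $x$ by

$$S_x=D_x\setminus\bigcup_{y\ne x}D_y .$$

**Theorem 3.** *Under $H_A(\delta)$, every list $F_1,\dots,F_n\in\mathcal F_0$ satisfies*

$$\sum_{x=1}^n\frac{\mathbb P[S_x]}{\mathbb P[D_x]}\ \le\ \min\left\{8(K-1),\ \ \frac n4+576\,d\,\min\left(\ell,\Big\lceil\log_2\frac{8n}{\delta}\Big\rceil\right)\right\}.\tag{1}$$

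Let $\kappa$ be the least $n$ for which the right side of (1) is at most $n/2$. Then

$$2\le\kappa\le\min\{16K,\ Cd\lambda\},\qquad\text{where }\lambda=\min\{\ell,\log(2d/\delta)\}.$$

Among any $\kappa$ rewordings, on average at least half of the witness probability is shared. This forces each round of Algorithm 2 to remove a fraction at least $1/(2\kappa)$ of $A$ in expectation.

**Theorem 4.** *Under $H_A(\delta)$, run Algorithm 2 with $r=s=\infty$. Then:*

*(a) The expected number of replay calls is at most $2\kappa m$.*

*(b) The expected number of seeds is at most $2\kappa\log(em)/\delta$.*

*(c) If $\ell=1$, the expected number of seeds is also at most $2K^4/\delta$.*

*The search-only variant uses at most $m/\delta$ seeds in expectation.*

### 4.4 Limits on every test

**Theorem 5.** *Let $k$ be an integer with $2\le k\le\min\{1/\eta,1/\delta\}$. Suppose a test of $H_0(\eta,0)$ against $H_A(\delta)$ is reliable for one-token responses with $k$ possible answers. Then*

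$$\nu\ge\max\left\{\frac{k}{5\eta},\ \frac{k}{20\delta}\right\}.$$

*If its calls are fixed in advance, then $\nu\ge0.8/(\eta\delta)$. If it never reuses a seed, then $\nu\ge0.32/(\eta\delta^2)$.*

### 4.5 Choosing $m$, $r$ and $s$

Take $m=\lceil3/\eta\rceil$. Take $r$ and $s$ to be twenty times the expectation bounds of Theorem 4, rounded up, and use whichever variant has the smaller budget. This gives our main result.

**Corollary 1.** *Let $d\ge2$ and $\eta,\delta\le1/2$. Let $\nu^*$ be the least budget of a test of $H_0(\eta,0)$ against $H_A(\delta)$ that is reliable for every vocabulary, response length at most $\ell$, and null dimension at most $d$. Then*

$$c\min\left\{\frac1{\eta\delta},\ d\Big(\frac1\eta+\frac1\delta\Big)\right\}\ \le\ \nu^*\ \le\ C\min\left\{\frac1{\eta\delta},\ d\lambda\Big(\frac1\eta+\frac{\log(1/\eta)}\delta\Big)\right\}.$$

*For one-token responses with a fixed number $K$ of answers, the least budget is $\Theta_K(1/\eta+1/\delta)$. The tests attaining these upper bounds remain reliable for $H_0(\eta,\epsilon)$ whenever $\epsilon\le1/(80\ell r)$.*

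Since $\lambda\le\log(2d/\delta)$, the two bounds differ only by logarithms, uniformly in the vocabulary and the length. For bounded $\ell$ and $\eta\log(1/\eta)\le\delta$, they match up to constants, including their dependence on $d$.

## 5 Revisiting the motivating example

Take $r=230$ and $m=2300$ in Algorithm 1. By Theorem 1, at most **2,760 calls** give size below $0.1$ for every interval $[a,b]$, and power above $0.9$ at distance $0.01$. No estimate of $a$ or $b$ is needed.

For scale, APH report that their bound first certifies level $0.1$ at $2\times10^6$ independent calls in their experiment. Our figure is a calculation under their uniformity assumption and Assumption 1. We have not run an experiment.

## 6 Discussion

With reusable seeds, the precision bought for one rewording can be reused on the others. Up to logarithms, the dimension of the null determines how many times it must be bought. Theorem 5 shows that seed reuse and adaptivity are both necessary for this saving.

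We do not know whether the factors $\lambda$ and $\log(1/\eta)$ in Corollary 1 can be removed in general, and we have not optimized the tolerance $\epsilon$.

The results also rest on modelling choices. Assumption 1 requires reproducible inference, which numerical noise can violate (Karvonen et al., 2025). For long responses, small $d$ is a substantive hypothesis, although only power depends on it. Finally, we compare distributions of strings. A null stated in terms of embedded responses would need a different argument, because differently worded responses would no longer count as evidence.

## 7 Appendix: Proofs of results

### Proof of Lemma 1

(a) The lower bound holds for every coupling. Theorem 3 of Daliri, Musco and Suresh (2024) states that Gumbel-max draws on common noise satisfy $\mathbb P[I=I']\ge(1-\tau)/(1+\tau)$. This gives the upper bound.

(b) We may assume $p'_i,p_j>0$. Write $E_i=p'_it_1$ and $E_j=p_jt_2$. Up to ties, the event says that $E_k\ge\max(p'_kt_1,p_kt_2)$ for every token $k$. For $k=i,j$, these conditions read

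$$\frac{p'_j}{p'_j+p_j}\ \le\ z:=\frac{t_2}{t_1+t_2}\ \le\ \frac{p'_i}{p'_i+p_i}.$$

This interval has length $\max\{c(i,j),0\}/((p'_i+p_i)(p'_j+p_j))$. On this region, integrating out the other $E_k$ leaves the density

$$p'_ip_j\exp\Big(-\sum_k\max(p'_kt_1,p_kt_2)\Big)\le p'_ip_j\,e^{-(t_1+t_2)/2}.$$

With $t=t_1+t_2$ we have $dt_1\,dt_2=t\,dt\,dz$ and $\int_0^\infty te^{-t/2}dt=4$. The claim follows because $p'_ip_j\le(p'_i+p_i)(p'_j+p_j)$.

(c) Write $c(i,j)=p'_i(p_j-p'_j)-p'_j(p_i-p'_i)$. Each $|p_k-p'_k|$ is at most $\tau$, and their sum is $2\tau$. ∎

### Proof of Lemma 2

Partition $D_x$ according to the prefix $v$ after which the two responses first differ. The noise at the next position is independent of the earlier noise. By Lemma 1(a), the part indexed by $v$ has probability between $g_x(v)\tau_x(v)$ and $2g_x(v)\tau_x(v)$. This proves (b). It also shows that, for every prefix $u$,

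$$\sum_{v\succeq u}g_x(v)\tau_x(v)\le F'(u).\tag{2}$$

Let $p^x,p'$ be the next-token laws at $v$. Then

$$F_x(v)(p^x_i-p'_i)=\big(F_x(vi)-F'(vi)\big)-p'_i\big(F_x(v)-F'(v)\big).$$

Summing absolute values over $i$ and over prefixes of one length gives $\sum_{|v|=t}F_x(v)\tau_x(v)\le2\Delta_x$. Hence

$$\sum_vF_x(v)\tau_x(v)\le2\ell\Delta_x.\tag{3}$$

Since $g_x\le F_x$, we obtain $w_x\le4\ell\Delta_x$. The inequality $\Delta_x\le w_x$ holds for every coupling, so (a) follows.

For (c), the inequality $g_x\le F'$ gives $g_x\rho_x\le F_x$. Thus (3) bounds the sum by $2\ell w_x$.

For the bound in terms of $J$, group prefixes according to $2^h\le\rho_x^*(v)<2^{h+1}$, for $0\le h<J$. By (b), the group $h=0$ contributes at most $2w_x$. For $h\ge1$, let $V_h$ be the set of minimal prefixes with $\rho_x\ge2^h$. These prefixes describe disjoint sets of responses, so

$$(2^h-1)F'(V_h)\le F_x(V_h)-F'(V_h)\le\Delta_x\le w_x .$$

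Every prefix in group $h$ extends a member of $V_h$. By (2), the group contributes at most $2^{h+1}F'(V_h)\le4w_x$. ∎

### Proof of Theorem 1

A query with parameter $p$ answers "yes" exactly when $U<p$, where $U=E_{\rm yes}/(E_{\rm yes}+E_{\rm no})$ is uniform on $[0,1]$. A seed is therefore a witness for $q_j$ with probability $|p_j-p'|$.

Rejection requires a witness, among the $r$ seeds, for the rewording nearest to $p'$. Its probability is thus at most $r\,\mathbb E\tilde T_m$, where $\tilde T_m=\min_j|p_j-p'|$ is the ideal statistic of APH. If $p'\in[a,b]$, then

$$\mathbb E\tilde T_m\le\int_0^{b-a}\Big(1-\frac t{b-a}\Big)^m dt=\frac{b-a}{m+1}.$$

If $p'$ is outside $[a,b]$, a seed whose $U$ lies between $p'$ and the interval is a witness for every rewording. The algorithm never moves past such a seed, so it rejects whenever one is present. This has probability $1-(1-\delta)^r$.

For the converse, set $p'=3/4+\delta$. The uniform laws on $[1/4,3/4+\delta]$ and $[1/4,3/4]$ satisfy the null and the alternative, respectively. Their total variation distance is at most $2\delta$, so reliability requires $2m\delta\ge0.8$. ∎

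### Proof of Theorem 2

Generate the $r$ seeds in advance, independently of the rewordings. Except with probability $(1-\eta)^m$, some rewording is within $\epsilon$ of $F'$. Rejection requires one of the seeds to be a witness for the first such rewording. By Lemma 2(a), this has probability at most $4\ell\epsilon r$. ∎

### Proof of Theorem 3

Run all $n$ queries and $q'$ on one seed. Let $g(v)$ be the probability that all $n+1$ responses begin with $v$, so that $g\le g_x$ for every $x$. We consider only unfinished prefixes with $g(v)>0$. At such a prefix, write $p',p^x$ for the next-token laws and put $c_x(v,i,j)=p'_ip^x_j-p'_jp^x_i$.

**Step 1: ownership.** For $i\ne j$, let $S_x(v,i,j)$ be the event that all responses begin with $v$, query $x$ continues with $j$, and all the others, including $q'$, continue with $i$. These events cover $S_x$. Say that $x$ *owns* $(v,i,j)$ if this event has positive probability. For an owned triple, Lemma 1(b) gives

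$$0<\mathbb P[S_x(v,i,j)]\le4g(v)c_x(v,i,j).\tag{4}$$

Each triple has at most one owner. Indeed, on $S_x(v,i,j)$ the noise at the next position almost surely satisfies $p^x_iE_j<p^x_jE_i$ and $p^y_jE_i<p^y_iE_j$ for every $y\ne x$. Multiplying gives $p^x_ip^y_j<p^x_jp^y_i$. If $y$ were also an owner, the reverse strict inequality would hold.

**Step 2: the bound in terms of $K$.** By (4), Lemma 1(c) and Lemma 2(b),

$$\mathbb P[S_x(v,i,j)]/w_x\le4(p'_i+p'_j).$$

Let $N_v$ be the number of children of $v$ in the prefix tree of the $K$ possible responses. Summing $p'_i+p'_j$ over ordered pairs of distinct children gives $2(N_v-1)$, and $\sum_v(N_v-1)=K-1$. Each triple is counted at most once, so the left side of (1) is at most $8(K-1)$.

**Step 3: discarding extreme likelihood ratios.** Put $J=\lceil\log_2(8n/\delta)\rceil$. Let $O_x$ consist of the triples $(v,i,j)$ owned by $x$ such that

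$$\rho_x(u)>1/9\ \text{ for all }u\preceq v,\qquad\text{and}\qquad\rho_y^*(v)<2^J\ \text{ for all }y\in[n].$$

Let $V$ be the set of minimal prefixes with $\rho_x\le1/9$. Then $8F_x(V)\le F'(V)-F_x(V)\le w_x$. So the response of $x$ passes through $V$ with probability at most $w_x/8$.

For each $y$, the minimal prefixes with $\rho_y\ge2^J$ have total $F'$-probability at most $2^{-J}$. The response of $q'$ passes through such a prefix, for some $y$, with probability at most $n2^{-J}\le\delta/8\le w_x/8$.

Outside these two events, $S_x$ is covered by the triples in $O_x$. By (4),

$$\mathbb P[S_x]\le\frac{w_x}4+4\sum_{(v,i,j)\in O_x}g(v)c_x(v,i,j).\tag{5}$$

**Step 4: a matrix of low rank.** Define the $n\times n$ matrix

$$M_{xy}=\frac1{w_y}\sum_{(v,i,j)\in O_x}g(v)\,\rho_y(v)\,c_y(v,i,j).$$

Observe that

$$\rho_y(v)c_y(v,i,j)=\frac{p'_iF_y(vj)-p'_jF_y(vi)}{F'(v)}.$$

The list is fixed, so $O_x$ and $g$ do not vary with the column index. Hence $M_{xy}$ is a linear functional, indexed by $x$, evaluated at $F_y/w_y$. It follows that $M$ has rank at most $d$.

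The sets $O_x$ are disjoint by Step 1. Lemmas 1(c) and 2(c) therefore give, for every $y$,

$$\sum_x|M_{xy}|\le\frac4{w_y}\sum_{v:\ \rho_y^*(v)<2^J}g_y(v)\rho_y(v)\tau_y(v)\le16\min\{\ell,J\}.$$

Every eigenvalue of $M$ has modulus at most its largest absolute column sum. At most $d$ eigenvalues, counted with multiplicity, are nonzero. Thus

$$\operatorname{tr}M\le16d\min\{\ell,J\}.$$

On $O_x$ we have $c_x>0$ and $\rho_x>1/9$. So (5) gives $\mathbb P[S_x]/w_x\le1/4+36M_{xx}$. Summing over $x$ completes the proof. ∎

### Proof of Theorem 4

Condition on the rewordings and on the history before a round, and let $N=|A|$. Given the pivot $x$, the witness found has law $\mathbb P[\,\cdot\mid D_x]$. The expected fraction of $A$ removed in the round is therefore

$$\pi=\frac1{N^2}\sum_{x,y\in A}\mathbb P[D_y\mid D_x].$$

To bound $\pi$, draw $x_1,\dots,x_\kappa$ independently and uniformly from $A$. For every outcome, Theorem 3 and a union bound give

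$$\sum_{h\ne h'}\mathbb P[D_{x_{h'}}\mid D_{x_h}]\ge\kappa-\frac\kappa2 .$$

The left side has expectation $\kappa(\kappa-1)\pi$. Hence $\pi\ge1/(2\kappa)$.

(a) After $t$ rounds, $\mathbb E|A|\le m(1-1/(2\kappa))^t$. A round makes at most $|A|$ replay calls. Summing over $t$ gives $2\kappa m$.

(b) When $|A|$ falls from $N$ to $N'$, the potential $\sum_{h\le|A|}1/h$ falls by at least $(N-N')/N$. It starts at no more than $\log(em)$, and its expected decrease in each round is at least $1/(2\kappa)$. So the expected number of rounds is at most $2\kappa\log(em)$. Conditionally on its pivot and the past, a round uses $1/w_x\le1/\delta$ seeds in expectation. This proves (b). It also proves the claim for the search-only variant, which has $m$ rounds.

(c) For a rewording with law $p$, let $L=\{i:p_i<p'_i\}$. Then

$$\sum_{i\in L,\ j\notin L}(p'_ip_j-p'_jp_i)=p'(L)-p(L)\ge\delta .$$

We can therefore assign to it a pair $(i,j)$ with $p_i<p'_i$ and $p'_ip_j-p'_jp_i\ge\theta:=\delta/K^2$. In particular, $p'_i\ge\theta$.

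Put $T=E_i/p'_i$. Let $R_{ij}$ be the event that $q'$ answers $i$ and $E_j<T(p'_j+\theta/p'_i)$. On this event, every rewording assigned $(i,j)$ satisfies

$$p_iE_j<T(p_ip'_j+\theta)\le p_jE_i,$$

and so does not answer $i$. Given that $q'$ answers $i$, the variables $T$ and $E_j-p'_jT$ are independent standard exponentials. Therefore $\mathbb P[R_{ij}]=p'_i\theta/(p'_i+\theta)\ge\theta/2$.

Once a seed in $R_{ij}$ is drawn for a pivot assigned $(i,j)$, every rewording assigned that pair is removed. Such pivots thus use at most $2/\theta$ seeds in total, in expectation. There are at most $K^2$ pairs. ∎

### Proof of Theorem 5

**The alternative.** Let $p'$ be uniform on $[k]$. A rewording of *type* $j$ gives probability $1/k-\delta$ to answer $j$ and probability $1/k+\delta/(k-1)$ to each other answer. Let the types be uniform on $[k]$. Then $H_A(\delta)$ holds. Until the last paragraph, expectations refer to this alternative.

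The *class* of a seed is the index of its smallest $E_i$, and its *runner-up* is the index of its second smallest. Call the seed *fragile* if the ratio of the smallest value to the second smallest exceeds

$$\frac{1/k-\delta}{1/k+\delta/(k-1)}.$$

By symmetry, fragility is independent of the class and the runner-up.

The query $q'$ always answers with the class. A rewording does the same unless the seed is fragile and its class equals the rewording's type. In that case it answers with the runner-up, and we call this a *hit*. Since type $j$ answers $j$ with probability $1/k-\delta$, a seed is fragile with probability $\phi=k\delta$.

Condition on all classes and runners-up, and on the tester's own randomness. The types and the fragility indicators are then independent, and a call reveals only whether it is a hit.

**The cost of coverage.** Let $H$ be the number of rewordings that are ever hit. Mark each rewording independently with probability $\eta$, and replace the laws of the marked ones by $p'$. This produces a null instance. The null and alternative runs coincide unless a marked rewording is hit in the alternative run, which is independent of the marks. Reliability therefore gives

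$$0.8\le\eta\,\mathbb EH.\tag{6}$$

Condition also on all fragility indicators. Consider a rewording with no hit and fewer than $k/2$ previous calls. Given the past, its type is uniform on more than $k/2$ values, so its next call hits with probability at most $2/k$. At most $2\nu/k$ rewordings receive $k/2$ or more calls. Thus $\mathbb EH\le4\nu/k$, and (6) gives $\nu\ge k/(5\eta)$.

**The cost of precision.** Replacing the law of type $j$ by $p'$ also produces a null instance, because $1/k\ge\eta$. The two runs coincide until the first hit in class $j$. So each class contains a hit with probability at least $0.8$.

Call a class *open* until its first hit, and *closed* afterwards. Let $G$ count the closings that occur while fewer than $k/2$ classes are closed. This is at least half of all closings, so

$$\mathbb EG\ge0.4k.\tag{7}$$

Say that a call to a rewording is *useful* if its seed is fragile and belongs to a class that is open just before the call. A seed in an open class has produced no hit. Given all types and the past, it is therefore either certainly not fragile, or fragile with probability $\phi$. The expected number of useful calls is thus at most $\nu\phi$. A rewording can close only one class. Hence rewordings that receive at least $k/4$ useful calls contribute at most $4\nu\phi/k$ to $\mathbb EG$.

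Every other closing counted by $G$ occurs at a call $(q,\omega)$ with the following properties:

- the class $j$ of $\omega$ is open, and fewer than $k/2$ classes are closed;
- $q$ has no previous hit;
- $q$ has had fewer than $k/4$ useful calls on seeds other than $\omega$.

At any call, condition on the past, on all types except that of $q$, and on all fragility indicators except that of $\omega$. This determines whether the three properties hold. Suppose that they do.

A type is excluded for $q$ by its calls on other seeds only if it is the class of a fragile seed already tried on $q$. Either that class is closed or that call was useful. So more than $k/4$ types are not excluded.

A hit requires that $q$ have type $j$ and that $\omega$ be fragile, a configuration of prior probability $\phi/k$. Suppose this configuration is compatible with the conditioning. Since $\omega$ has produced no hit, every non-excluded type is then compatible too, with either value of the indicator. These configurations have total prior probability more than $1/4$. So the conditional probability of a hit is at most $4\phi/k$.

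Adding the two contributions gives $\mathbb EG\le8\nu\phi/k=8\nu\delta$. With (7), this yields $\nu\ge k/(20\delta)$.

**Calls fixed in advance.** Unconditionally, each call hits with probability at most $\delta$. So $\mathbb EH\le\nu\delta$, and (6) gives $\nu\ge0.8/(\eta\delta)$.

**No reuse of seeds.** Use two answers. Let $p'=1/2$, and give every rewording the parameter $1/2+\delta$ under the alternative. Construct the null by marking, as above. Let $P_A$ and $P_0$ be the two laws of the transcript, and let $P_{\rm marks}$ be its null law given the marks.

All responses are independent given the parameters. A call to a marked rewording contributes divergence at most $4\delta^2$, and other calls contribute none. Convexity and the chain rule give

$$\mathrm{KL}(P_A\,\|\,P_0)\le\mathbb E_{\rm marks}\,\mathrm{KL}(P_A\,\|\,P_{\rm marks})\le4\eta\nu\delta^2 .$$

By reliability and Pinsker's inequality, the left side is at least $2(0.8)^2$. ∎

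### Proof of Corollary 1

Choose the parameters as in Section 4.5. By Theorem 4 and Markov's inequality, each of the two caps is exceeded with probability at most $1/20$ under the alternative. The power is therefore at least $0.9$. If $\epsilon\le1/(80\ell r)$, Theorem 2 bounds the size by $e^{-3}+1/20<0.1$.

The search-only variant has budget $O(1/(\eta\delta))$. With replay, Theorem 4(a,b) gives a budget of order $\kappa/\eta+\kappa\log(1/\eta)/\delta$, where $\kappa\le Cd\lambda$. For $\ell=1$, Theorem 4(a,c) gives $O(K/\eta+K^4/\delta)$.

For the lower bound, apply Theorem 5 with $k=\lfloor\min\{d,1/\eta,1/\delta\}\rfloor$. Its instances have length one and dimension at most $k\le d$, and

$$k\Big(\frac1\eta+\frac1\delta\Big)\ge\frac12\min\left\{\frac1{\eta\delta},\ d\Big(\frac1\eta+\frac1\delta\Big)\right\}.$$

For a fixed number $K$ of answers, take $k=2$. ∎
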